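# Coordinated remapping removes the capacity-resolution trade-off in attractor networks of binary place cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network of $N$ binary place cells can store $L$ maps of dimension $D$ as sets of $p$ fixed points each. When all cells remap independently, Battista and Monasson predict that the capacity $L/N$ vanishes as $(\log p)^{-D}$. We prove that it need not vanish if the fields of a fraction $f$ of the cells are placed in a coordinated way, the others remaining independent and random. With the same neurons, field shapes and storage criterion, a load proportional to $f$ is stored without error for all large $p$ up to a small power of $N$. For balls of random center and radius in a box of dimension $D\ge2$, the best capacity over all coordination schemes tends to exactly $f/(D+1)$ as $N\to\infty$ and then $p\to\infty$. For periodic boundaries or a fixed radius, and $D\ge2$, we determine it up to a constant factor. The cost of resolution moves to the stability, which decays as a power of $p$ in our construction and, for $D\ge2$, cannot decay more slowly than a power in any scheme.

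---

An animal can tell many environments apart and locate itself accurately in each of them. Attractor models of the hippocampus assign both tasks to one recurrent network. Each cell fires in a region of space, its place field, and the fields are rearranged when the environment changes. This rearrangement is called remapping. With Hebbian couplings the number $L$ of stored maps can be proportional to the number $N$ of cells [1–3], but cross-talk between maps displaces the bump of activity and limits spatial accuracy.

Battista and Monasson [4] asked what optimal couplings can achieve. They required $p$ positions in each $D$-dimensional map to be exact fixed points, which corresponds to a resolution $\epsilon\sim p^{-1/D}$. Extending Gardner's theory [5], with a Gaussian approximation, they obtained the critical load

$$\alpha_c(p)\propto(\log p)^{-D}\qquad(p\to\infty).\tag{1}$$

Later work has reduced interference by adjusting the couplings numerically [6], improved resolution with periodic fields [7], and increased the number of maps with many-body interactions [8]. We know of no earlier construction in which binary cells with pairwise couplings and ball-shaped fields store random maps exactly, at a nonzero load, as $p\to\infty$.

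Since the couplings in [4] are already optimal, the loss of capacity might seem to be the price of representing a continuous variable with binary cells. However, the calculation also assumes that every cell remaps independently of all the others. It is not known how much of the loss comes from this assumption.

In this Letter we show that coordinating the remapping of any fixed fraction of the cells keeps the capacity from vanishing, and we determine how much capacity coordination can provide. The proofs are in the Supplemental Material (SM). They use neither replicas nor Eq. (1).

The environment is $X=[0,1)^D$, with the periodic distance (the *torus*) or the Euclidean one (the *box*). A field $\theta=(\mathbf c,\rho)$ has activity $\Phi_\theta(\mathbf r)=1$ if $|\mathbf r-\mathbf c|<\rho$, and $0$ otherwise. A *random field* has a uniform center. Its radius is either *fixed*, $\rho=r_+$, or *variable*, meaning uniform in $[r_-,r_+]$. Here $0<r_-<r_+<1/2$. Reference [4] treats the torus with fixed radius.

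There are $L=\lfloor\alpha N\rfloor$ maps, with $\alpha>0$. Cell $i$ has the field $\theta_i^\ell$ in map $\ell$, and the *bump* at $\mathbf r$ is the state $\sigma_i^\ell(\mathbf r)=\Phi_{\theta_i^\ell}(\mathbf r)$. Each map has $p$ independent uniform prescribed positions $\mathbf r^{\ell\mu}$, which give the patterns $\sigma^{\ell\mu}=\sigma^\ell(\mathbf r^{\ell\mu})$. An updated cell is active if its input $\sum_jW_{ij}\sigma_j$ is positive. As in [4], the optimal stability is

$$\kappa=\max_{\mathbf W}\ \min_{i,\ell,\mu}\ (2\sigma_i^{\ell\mu}-1)\sum_jW_{ij}\sigma_j^{\ell\mu},\qquad W_{ii}=0,\quad\sum_jW_{ij}^2=1.\tag{2}$$

We change only the joint law of the fields. For at most $fN$ cells, with $f<1$, the fields may be chosen at will given the prescribed positions. These cells form the *scaffold*. The other cells are *free*: their fields are random, mutually independent, and independent of the positions and of the scaffold. Thus the scaffold holds no information about the free fields and cannot stabilize them by duplication. The idea of attaching arbitrary memories to a fixed scaffold, and the term itself, come from Sharma, Chandra and Fiete [9].

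Two integers enter the results. The number $k$ of random parameters of a field is $D$ for a fixed radius and $D+1$ for a variable one. The number of signals that we use per map is

$$d=(D+1)\,n^D,\qquad n=1\ \text{ (box)},\qquad n=\Big\lfloor\frac1{1-2r_+}\Big\rfloor+1\ \text{ (torus)}.\tag{3}$$

**Theorem 1 (construction).** *Let $D\ge1$ and $\alpha<f/d$. There are constants $p_0,c,C>0$ such that, for $p_0\le p\le N^c$, some scaffold has the following property. With probability tending to one as $N\to\infty$, there are couplings for which:*

*(i) All $Lp$ patterns are stored, at all $N$ cells, with stability at least $p^{-C}$.*

*(ii) Every state within Hamming distance $N^{1/3}$ of a stored pattern returns to it under parallel or sequential updates. If the cells of a stored pattern are flipped independently with probability $q\le p^{-C}/\log N$, one parallel update restores it with probability at least $1-1/N$.*

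*If the radius is variable, or is fixed and lies outside a set of measure zero, we can also ensure the following, allowing scaffold fields in the box to be centered outside the walls:*

*(iii) For all but a fraction $2/p$ of the pairs $(\ell,\mathbf r)$, one parallel update sends the bump $\sigma^\ell(\mathbf r)$ to the stored pattern of the nearest prescribed position.*

Part (iii) shows that $\epsilon\sim p^{-1/D}$ is also the dynamical resolution of the network.

The construction starts from a classical observation [10]. In the box, the inequality $|\mathbf r-\mathbf c|<\rho$ can be written as $\mathbf a\cdot\mathbf r+b-|\mathbf r|^2>0$. A cell can therefore reproduce its field from $D+1$ signals private to each map, provided these vanish in all other maps. The signal $|\mathbf r|^2$ can be shared by all maps. The difficulty is to carry a signal of arbitrary precision with only about one binary cell per signal.

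Finite geometry makes this possible. Label the signals by the points $g$ of a finite plane. Give each point a cell that subtracts one from its signal. Give each line, in $K$ chosen directions, a cell that adds one to all the signals on that line. Now activate a line through $g$ together with all its points except $g$. This adds one to signal $g$ and changes no other signal. The $K$ lines through $g$ define disjoint groups of cells, so signal $g$ can take any value from $0$ to $K$. In a large plane there are far fewer such lines than points, and the precision $K$ costs almost no cells. The underlying fact, that incidence structures give low-rank matrices with few distinct entries, is well known in combinatorics [11]. In SM Sec. II we add negative increments, realize each group as cells sharing a place field, and spread the signals so that $\kappa$ does not vanish with $N$.

No scheme can do much better.

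**Theorem 2 (capacity bound).** *Let $D\ge2$, $0\le f<1$ and $\alpha>f/k$. There is $p_0$ such that, for every fixed $p\ge p_0$, every $\kappa_0>0$ and every sequence of scaffolds, $\mathbb P(\kappa\ge\kappa_0)\to0$ as $N\to\infty$.*

The labels that a random field gives to $p$ positions carry about $k\log p$ units of information. Cover's counting argument [10] allows about $\log p$ units per synapse, which leads to $\alpha\le1/k$. The factor $f$ requires more. We prove that synapses coming from free cells contribute only $o(\log p)$ units each, because their summed input is too irregular in space to be tuned finely along the boundary of a ball.

Define $\alpha_c(f,p)$ as the supremum of the loads at which, for some scaffolds and some $\kappa_0>0$, $\mathbb P(\kappa\ge\kappa_0)\to1$ as $N\to\infty$. For $f=0$ this is the capacity studied in [4]. Removing maps cannot decrease $\kappa$, so for $D\ge2$ the two theorems give

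$$\frac fd\le\liminf_{p\to\infty}\alpha_c(f,p)\le\limsup_{p\to\infty}\alpha_c(f,p)\le\frac fk.\tag{4}$$

In the box with variable radius $k=d$, and we obtain our main result:

$$\boxed{\ \lim_{p\to\infty}\alpha_c(f,p)=\frac f{D+1}\ }\qquad(D\ge2).\tag{5}$$

At high resolution, each map costs exactly one coordinated cell per field parameter. For the main setting simulated in [4], the two-dimensional torus with fields of area $0.3$, the bounds (4) are $f/27$ and $f/2$. At $f=0$ they confirm that the capacity vanishes under independent remapping, without giving a rate.

Resolution still has a cost, which now appears in the stability.

**Theorem 3 (stability bound).** *Let $D\ge2$, $0\le f<1$ and $0<\beta<k\alpha$. For every sufficiently large fixed $p$ and every sequence of scaffolds, $\mathbb P(\kappa\ge p^{-\beta})\to0$ as $N\to\infty$.*

The power law in Theorem 1(i) is therefore optimal up to its exponent. Theorems 2 and 3 hold even if the scaffold cells have arbitrary binary tuning instead of ball-shaped fields.

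Several questions remain. First, we do not know the exact constant in (4) on the torus or for a fixed radius, and our upper bounds do not cover $D=1$.

Secondly, the construction is asymptotic. Its cell assemblies have a size that is a high power of $p$, and we have not optimized $c$ or $C$. We do not prove that a fixed fraction of errors can be corrected, and part (iii) concerns parallel updates only.

Thirdly, the scaffold is designed rather than learned. Its cells remap in assemblies, and in each map a small minority of each assembly departs from the common field. The scaffold sustains itself and drives the free cells, whose outgoing couplings are zero. It would be interesting to know whether a plasticity rule acting on both the fields and the couplings can produce correlations of this kind.

---

# Supplemental Material

## I. Preliminaries: conventions and standard tools

The constants $c,C$ may change from line to line. They may depend on $D$, the radii, $\alpha$, $f$ and a small parameter $\eta$, but not on $N$ or $p$. We take $p$ large. Within one map we write $\mathbf r_\mu$ for the prescribed positions, and we call $y_\mu=2\Phi_\theta(\mathbf r_\mu)-1$ the *labels* of the field $\theta$.

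Besides the inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid, we use the following results.

**(T1) VC classes** [12,13]. Consider a class of sets of VC dimension at most $V$.

- For $\chi\ge1$, it cuts out at most $\sum_{i\le V}\binom{\chi L}{i}\le\chi^Ve^L$ subsets of $\chi L$ points.
- For i.i.d. points $x_j$ and any unit vector $w$, $\ \mathbb E\sup_E\big|\sum_jw_j(1_E(x_j)-\mathbb P(E))\big|\le C_V$.
- With probability tending to one, $p$ i.i.d. points meet every member of probability at least $C_V(\log p)/p$.

Homogeneous half-spaces of $\mathbb R^V$ have VC dimension $V$. Balls in $X$, Boolean combinations of boundedly many balls, and the dual sets $\{\theta:\Phi_\theta(\mathbf r)=1\}$ have bounded VC dimension.

**(T2)** [14] A fixed nonzero polynomial $P$ of degree $e\ge1$ in independent uniform variables satisfies $\mathbb P(|P|\le x)\le C_Px^{1/e}$.

**(T3)** [15] A Hadamard matrix of order $B$ exists whenever $B-1$ is a prime congruent to $3$ modulo $4$. The ratio of successive such orders tends to one.

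**(T4)** [16] If $\xi$ is a uniformly permuted $\pm1$ sequence of length $B$ and sum zero, and $|x_m|\le1$, then $\mathbb P(|\sum_mx_m\xi_m|>\lambda\sqrt B)\le2e^{-c\lambda^2}$.

**(T5)** [17] Let $\xi_j\in[-1,1]^J$ be i.i.d. and centered, with covariance at least $\lambda\,\mathrm{Id}$, where $\lambda>0$. For a unit vector $w$, the law of $\sum_jw_j\xi_j$ differs on convex sets from the Gaussian law with the same covariance by at most $C_{J,\lambda}\|w\|_\infty$.

**(T6)** [18] For a centered Gaussian measure, a symmetric convex set $E$ and a symmetric slab $S$, $\ \mathbb P(E\cap S)\ge\mathbb P(E)\,\mathbb P(S)$.

We also need one elementary fact.

**Isolating pairs.** Take finitely many distinct points, one of which is $\mathbf r$, and a radius $\rho<1/2$. The sphere of radius $\rho$ about $\mathbf r$ has a point in the interior of $X$ that lies on none of the spheres about the other points. This always holds for $D\ge2$, and holds almost surely for random points when $D=1$. On the two sides of this sphere we then find two open sets of centers whose fields differ at $\mathbf r$ and agree at all the other points. We call two such fields an *isolating pair* for $\mathbf r$.

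## II. Construction: storage with a scaffold of place cells

### A. Linear description of the fields

Cut $X$ into $n^D$ equal subcubes $Q$. Let $\psi(\mathbf r)\in\mathbb R^d$ list the functions $1_Q(\mathbf r)$ and $\mathbf r\,1_Q(\mathbf r)$, and put $\psi_0(\mathbf r)=-|\mathbf r|^2$, with the Euclidean norm.

Call a map *good* if the following quantities are all at least $p^{-C}$ in absolute value:

- the distances between its prescribed positions;
- the determinants formed from $D+1$ distinct rows $(1,\mathbf r_\mu)$;
- the determinants formed from $D+2$ distinct rows $(1,\mathbf r_\mu,|\mathbf r_\mu|^2)$.

Otherwise call it *bad*. By (T2) and a union bound, we can choose $C$ so that a map is bad with probability at most $p^{-2}$. For $2/\eta\le p\le N^c$, Chernoff's inequality shows that at most $\eta L/p$ maps are bad, with probability tending to one. We assume this from now on.

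**Lemma 1.** *There is $C_1$ such that, in a good map, every field $\theta$ of radius at most $r_+$ has a vector $u(\theta)\in\mathbb R^d$ satisfying*

$$\|u(\theta)\|_1\le p^{C_1},\qquad y_\mu\big[u(\theta)\cdot\psi(\mathbf r_\mu)+\psi_0(\mathbf r_\mu)\big]\ge p^{-C_1}\quad\text{for all }\mu.$$

*Proof.* On a subcube $Q$ the field agrees with a single Euclidean ball. On the torus this is because $2r_++1/n<1$, so at most one periodic image meets $Q$. Let $y'_\mu$ be the labels that this Euclidean ball gives to all $p$ positions. Consider the polyhedron of triples $(\mathbf a,b,t)$ with

$$t\ge1,\qquad y'_\mu(\mathbf a\cdot\mathbf r_\mu+b-t|\mathbf r_\mu|^2)\ge1\quad\text{for all }\mu.$$

It is nonempty: shrink the ball slightly so that no position lies on its boundary, and rescale its equation. The constraints have full rank, so the polyhedron has a vertex.

This vertex solves $D+2$ linear equations with bounded coefficients. Up to sign, their determinant is one of those listed above. By Cramer's rule the coordinates of the vertex are at most $p^C$ in absolute value. Use $(b,\mathbf a)/t$ as the coordinates of $u(\theta)$ that belong to $Q$. ∎

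### B. Signals made of place fields

Fix an allowed radius $\rho$. Let $\mathbb T$ be the torus $X$ itself or, in the case of the box, a torus of side two containing it. In the latter case a ball of $\mathbb T$ meets the box as a single Euclidean ball does.

The Fourier coefficient of a ball at a nonzero frequency $\xi$ of $\mathbb T$ is proportional to $(\rho/|\xi|)^{D/2}J_{D/2}(2\pi\rho|\xi|)$. Call $\rho$ *admissible* if all these coefficients are at least $c|\xi|^{-C}$ in absolute value, for some $c,C>0$.

Almost every radius is admissible. Indeed, $\sqrt xJ_{D/2}(x)$ and its derivative differ by $O(1/x)$ from a sinusoid and its derivative. For large $|\xi|$ and $x=2\pi\rho|\xi|$, the radii in a compact subinterval of $(0,1/2)$ with $|\sqrt xJ_{D/2}(x)|<|\xi|^{-D-1}$ therefore have measure $O(|\xi|^{-D-1})$. This is summable over $\xi$. Apply the Borel–Cantelli lemma and discard the countably many radii at which a coefficient vanishes.

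In the variable case we choose $\rho$ admissible. A *signal* is a function

$$S(\mathbf r)=\frac UK\sum_{t=1}^K\big[\Phi_{\theta_t^+}(\mathbf r)-\Phi_{\theta_t^-}(\mathbf r)\big],\tag{S1}$$

where the $2K$ fields have radius $\rho$. Put $\delta=p^{-2C_1}/4$, and let $\mu(\mathbf r)$ index the prescribed position nearest to $\mathbf r$.

**Lemma 2.** *There are $1\le U,K\le p^C$, common to all good maps, such that for any values $|z_\mu|\le D$ some signal satisfies $|S(\mathbf r_\mu)-z_\mu|\le\delta$ for all $\mu$. If $\rho$ is admissible, we can also ensure $|S(\mathbf r)-z_{\mu(\mathbf r)}|\le\delta$ outside a set of volume at most $1/p$ that depends only on the positions.*

*Proof.* For the first claim, take $U\ge Dp$ and $K\ge U/\delta$. For each $\mu$, use $\lfloor|z_\mu|K/U\rfloor$ copies of an isolating pair for $\mathbf r_\mu$, ordered according to the sign of $z_\mu$. This uses at most $K$ pairs. Complete the list with pairs of equal fields.

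For the second claim, mollify the function $z_{\mu(\mathbf r)}$ on $\mathbb T$ at a scale $\zeta=p^{-C}$. This changes it only within distance $\zeta$ of the Voronoi walls, which lie in $O(p^2)$ hyperplanes. For large $C$, this region has volume at most $1/(2p)$. It contains no prescribed position, because the map is good.

Next subtract a smooth function with the same integral, supported in a fixed ball of radius $\zeta$ that avoids the prescribed positions. The result $F$ has mean zero. It equals $z_{\mu(\mathbf r)}$ at the prescribed positions and outside a set of volume $1/p$. Its derivatives of any fixed order are bounded by a power of $p$.

Divide the Fourier coefficients of $F$ by those of the ball. By admissibility this gives

$$F(\mathbf r)=\int_{\mathbb T}\omega(\mathbf c)\,\Phi_{(\mathbf c,\rho)}(\mathbf r)\,d\mathbf c,\qquad\int\omega=0,\qquad\|\omega\|_1\le p^C.$$

Take $U=p^C$, and add the same measure to the positive and negative parts of $\omega$ so that each has mass $U$. Then $F=U(\mathbb E_+\Phi-\mathbb E_-\Phi)$ for two probability laws on centers. By (T1), each expectation is approximated uniformly in $\mathbf r$, to within $C/\sqrt K$, by an average over $K$ suitable centers. Take $K\ge(2CU/\delta)^2$. ∎

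### C. Assemblies

Choose a prime $s$ between $5K/\eta$ and $20K/\eta$, and let $G=\mathbb F_s^2\times\mathbb F_s^2$. Write $e_g$ for the basis vectors of $\mathbb R^G$.

**Lemma 3.** *There is a matrix $A$ with entries in $\{0,\pm1\}$, rows indexed by $G$, and at most $(1+\eta)s^4$ columns, such that $A\mathbf 1=0$ and the following holds. For every $g\in G$ there are $2K$ pairwise disjoint sets of columns $I_{g,t}^\pm$, $t=1,\dots,K$, with*

$$A\,\mathbf 1_{I_{g,t}^\pm}=\pm e_g.$$

*Proof.* The planes $\{(x,\lambda x):x\in\mathbb F_s^2\}$, for $\lambda\in\mathbb F_s$, meet pairwise only at the origin. Select $2K$ of them and name them $P_t^\pm$. In each $P_t^-$ select two distinct lines $R_t,R'_t$ through the origin. The columns of $A$ are:

- $-e_g$ for each point $g$;
- $\mathbf 1_E$ for each coset $E$ of each plane $P_t^\pm$;
- $-\mathbf 1_E$ for each coset $E$ of each line $R_t$ or $R'_t$;
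- one column $\mathbf 1_G$.

There are $s^4+2Ks^2+2Ks^3+1\le(1+\eta)s^4$ columns. Each row sums to $-1+2K-2K+1=0$.

Let $I_{g,t}^+$ consist of the plane $g+P_t^+$ and all its points other than $g$. These columns sum to $e_g$.

Let $I_{g,t}^-$ consist of the plane $g+P_t^-$, the two lines $g+R_t$ and $g+R'_t$, and all points of the plane on neither line. Every point of the plane is added once and subtracted once, except $g$, which is subtracted twice. The sum is $-e_g$.

Two different planes through $g$ share only $g$, and the column of the point $g$ is never used. Hence the sets are disjoint. ∎

An *assembly* has one cell for each column of $A$. To *write* the signal (S1) at $g$, give the field $\theta_t^\pm$ to all cells of $I_{g,t}^\pm$. Give all remaining cells of the assembly one common random field. The columns of these remaining cells sum to zero, so the activity $\sigma(\mathbf r)$ of the assembly satisfies

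$$A\sigma(\mathbf r)=\frac KU\,S(\mathbf r)\,e_g\qquad\text{for every }\mathbf r.\tag{S2}$$

Exchanging $\theta_t^+$ and $\theta_t^-$ writes $-S$. Giving all cells the same field makes $A\sigma(\mathbf r)=0$.

### D. Banks of assemblies

A *bank* consists of $B$ assemblies and a Hadamard matrix $(h_{mb})$ of order $B$. Its *addresses* are the pairs $(m,g)$ with $m\le B'=\lfloor(1-\eta)B\rfloor$ and $g\in G$.

If map $\ell$ has the address $(m,g)$ and the signal $S_\ell$, assembly $b$ writes $h_{mb}S_\ell$ at $g$ in that map. If the map has no address in the bank, each assembly gives all its cells the same field.

Let $v_{m,g}$ be the vector whose block on assembly $b$ is $\frac U{KB}h_{mb}A^{\mathsf T}e_g$, and which vanishes outside the bank. Equation (S2) and the orthogonality of the rows of $h$ give

$$v_{m,g}\cdot\sigma^\ell(\mathbf r)=\begin{cases}S_\ell(\mathbf r)&\text{if map }\ell\text{ has the address }(m,g),\\0&\text{otherwise.}\end{cases}\tag{S3}$$

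Thus there is no cross-talk, at any position.

For small $\eta$ and large $\Lambda/s^4$, (T3) provides a bank with at least $\Lambda$ addresses and at most $(1+4\eta)\Lambda$ cells. The scaffold consists of the following banks.

1. **Main banks** $a=1,\dots,d$, each with $\Lambda=L$. Every good map has its own address. Its signal $S_{\ell a}$ is given by Lemma 2 with $z_\mu=\psi_a(\mathbf r^{\ell\mu})$. Denote the corresponding vector $v_{m,g}$ by $v^{\ell a}$.
2. **One shared bank**, with $\Lambda=\eta L$. All good maps have the same address, with vector $v^0$. The signal $S_{\ell0}$ is given by Lemma 2 with $z_\mu=\psi_0(\mathbf r^{\ell\mu})$.
3. **Spare banks** $\mu=1,\dots,p$, each with $\Lambda=\eta L/p$. Every bad map has its own address, with vector $\bar v^{\ell\mu}$. Its signal consists of $K$ copies of an isolating pair. It equals $U$ at $\mathbf r^{\ell\mu}$ and zero at the other prescribed positions.

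In each bank $N/p^C\le B\le N$, so $B$ is large when $p\le N^c$ and $c$ is small. The number of cells is at most $(1+4\eta)(d+2\eta)L$. Since $\alpha<f/d$, this is at most $fN$ for small $\eta$. We have not used the free fields.

### E. Couplings and stability

For every cell $i$, free or not, define the unnormalized row

$$\widetilde W_i=v^0+\sum_{\ell\text{ good}}\sum_{a=1}^du_a(\theta_i^\ell)\,v^{\ell a}+\sum_{\ell\text{ bad}}\sum_{\mu=1}^p(2\sigma_i^{\ell\mu}-1)\,\bar v^{\ell\mu},\tag{S4}$$

where $u(\theta_i^\ell)$ is given by Lemma 1 in map $\ell$. By (S3), in a good map,

$$\widetilde W_i\cdot\sigma^\ell(\mathbf r)=S_{\ell0}(\mathbf r)+\sum_au_a(\theta_i^\ell)S_{\ell a}(\mathbf r).\tag{S5}$$

At a prescribed position, this differs from the bracket in Lemma 1 by at most $(1+p^{C_1})\delta\le p^{-C_1}/2$. The input therefore has the correct sign and magnitude at least $\gamma=p^{-C_1}/2$. In a bad map it has the correct sign and magnitude $U\ge\gamma$.

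In any bank, the block of $\widetilde W_i$ on assembly $b$ has the form

$$\frac1B\sum_{m\le B'}h_{mb}\,x_m,\qquad x_m\in\operatorname{range}A^{\mathsf T},\quad\|x_m\|\le p^C.\tag{S6}$$

The bound holds because $x_m$ combines $s^4\le p^C$ rows of $A$ with coefficients at most $p^C$. By orthogonality, the squared norm of the row on this bank is $B^{-1}\sum_m\|x_m\|^2\le p^C$. There are $d+1+p$ banks, so $\|\widetilde W_i\|\le p^C$.

It remains to remove the self-coupling of a scaffold cell $i$. Suppose that $i$ belongs to assembly $b_0$ of some bank, and let $x$ be the block of $\widetilde W_i$ on that assembly. From each block $b$ of this bank subtract $\pi_bx$, where

$$\pi_b=\frac1{B-B'}\sum_{m>B'}h_{mb}h_{mb_0}.\tag{S7}$$

Since $\pi_{b_0}=1$, the block containing $i$ becomes zero. The vector $\pi$ is orthogonal to the rows of $h$ with $m\le B'$, and $x\in\operatorname{range}A^{\mathsf T}$. By (S2), the input is therefore unchanged in every bump state. Finally, $\|\pi\|^2=B/(B-B')\le1/\eta$, so the norm of the row is still at most $p^C$.

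Normalizing the rows gives stability at least $p^{-C}$, which proves (i).

If $\rho$ is admissible, the same estimate of (S5) holds at every $\mathbf r$ outside the exceptional set of Lemma 2, with the labels of the position $\mu(\mathbf r)$. One parallel update then produces the pattern of that position. The exceptional sets and the bad maps make up a fraction at most $(1+\eta)/p$ of the pairs $(\ell,\mathbf r)$. This proves (iii).

### F. Error correction

So far any Hadamard matrices could be used. We now permute the rows of each one uniformly at random and multiply them by independent random signs, independently in each bank.

Fix a cell $i$ and a bank, and condition on all randomness except this bank's matrix. If $i$ lies outside the bank, the vectors $x_m$ in (S6) are then fixed.

If $i$ lies in assembly $b_0$ of the bank, its field in a map of address $(m,g)$ depends on the matrix only through $h_{mb_0}$. Hence $x_m=x_m^0+h_{mb_0}x_m^1$, with fixed vectors of norm at most $p^C$. For $b\ne b_0$, the block (S6) is

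$$\frac1B\sum_{m\le B'}h_{mb}\,x_m^0+\frac1B\sum_{m\le B'}h_{mb}h_{mb_0}\,x_m^1.$$

The signs in the first sum are independent and uniform. The products $h_{mb}h_{mb_0}$, for $m\le B$, form a uniformly permuted sequence of sum zero, because the columns of $h$ are orthogonal.

Apply Hoeffding's inequality to the first sum, which also covers cells outside the bank. Apply (T4) to the second sum and to (S7). A union bound over all entries shows that, with probability tending to one, the rows with their self-couplings removed satisfy

$$\max_{i,j}|\widetilde W_{ij}|\le p^C\sqrt{(\log N)/N}.\tag{S8}$$

For small $c$, flipping $N^{1/3}$ cells therefore changes each input by less than $\gamma$. Throughout this Hamming ball all inputs have the signs of the stored pattern, so every updated cell takes its stored value.

Now flip the cells independently with probability $q$. Each row sums to zero, because $A\mathbf 1=0$. The mean input is thus $1-2q$ times the original one, and its variance is at most $qp^C$. By Bernstein's inequality and (S8), an input has the wrong sign with probability at most

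$$\exp\Big(-\frac{c\,\gamma^2}{qp^C+\gamma p^C\sqrt{(\log N)/N}}\Big).$$

This is at most $N^{-2}$ when $q\le p^{-C'}/\log N$, with $C'$ large, and $p$ is at most a small power of $N$. A union bound over the cells proves (ii) and completes the proof of Theorem 1. ∎

## III. Upper bounds: limits on all scaffolds

Throughout this section $D\ge2$.

### A. Geometry of the fields

Put $\Delta(\theta,\theta')=|\mathbf c-\mathbf c'|+|\rho-\rho'|$ and $\Delta_0=p^{-1+\eta}$. A random field falls in a given set of $\Delta$-diameter at most $\Delta_0$ with probability at most $C\Delta_0^k$. All fields below lie in the support of the random law.

**Lemma 4.** *For every integer $J\ge1$ there is $s_0>0$ such that the following holds with probability tending to one as $p\to\infty$. Any two fields with $\Delta\ge\Delta_0$ disagree at $J$ prescribed positions whose mutual distances are at least $s_0$.*

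*Proof.* Let $E\subset X$ be the symmetric difference of the two fields. We first show that $\operatorname{vol}E\ge c\Delta$.

There is an orthant of unit vectors $\mathbf e$ along which the ray from $\mathbf c$ stays in $X$ for a length $1/2$. For small $\Delta$, this ray leaves the two balls at distances $\rho$ and $\rho'+\mathbf e\cdot(\mathbf c'-\mathbf c)+O(\Delta^2)$. Hence

$$\operatorname{vol}E\ge c\int_{\text{orthant}}|\rho'-\rho+\mathbf e\cdot(\mathbf c'-\mathbf c)|\,d\mathbf e-O(\Delta^2)\ge c'\Delta.$$

The last step uses the linear independence of $1,e_1,\dots,e_D$ on an orthant of the sphere, which requires $D\ge2$. For $\Delta$ bounded away from zero, the bound follows by compactness, since distinct fields differ on a set of positive volume.

On the other hand, $E$ lies within distance $\Delta$ of the first sphere. A ball of small radius $s_0$ therefore contains at most $Cs_0^{D-1}\Delta$ of its volume. Choose $s_0$ so that removing any $J-1$ such balls from $E$ leaves a volume at least $c\Delta/2$.

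The sets that remain form a VC class, and $\Delta_0\gg(\log p)/p$. By (T1), with probability tending to one each of them contains a prescribed position. We can then choose the $J$ positions one at a time. ∎

Call a map *regular* if it has the property of Lemma 4. For fixed large $p$, at least $(1-\eta)L$ maps are regular with probability tending to one as $N\to\infty$. In a regular map, the fields with given labels form a set of diameter at most $\Delta_0$. Therefore

$$\mathbb P(\text{a random field has given labels})\le C\Delta_0^k.\tag{S9}$$

We condition on such positions and on the scaffold, and single out one free cell, the *target*. We bound the probability that the target can be stabilized.

### B. Input from the free cells

Let $\phi(\mathbf r)=\mathbb E\,\Phi_\theta(\mathbf r)$. For a vector $w$ indexed by the free cells other than the target, put

$$Z^w_{\ell\mu}=\sum_jw_j\big[\sigma_j^{\ell\mu}-\phi(\mathbf r^{\ell\mu})\big].$$

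**Lemma 5.** *There is $R\ge1$, independent of $p$, such that with probability tending to one every $w$ satisfies $\max_\mu|Z^w_{\ell\mu}|\le R\|w\|$ in all but $\eta L$ maps.*

*Proof.* The function $Y(w)=\sum_\ell\max_\mu|Z^w_{\ell\mu}|$ is a seminorm. For a unit vector $w$, (T1) gives $\mathbb EY(w)\le CL$. Changing the field $\theta_j^\ell$ changes $Y(w)$ by at most $|w_j|$. McDiarmid's inequality gives $\mathbb P(Y(w)>CL+x)\le e^{-2x^2/L}$.

Take $x$ to be a large multiple of $L$, and take a union bound over a $\frac12$-net of the sphere with at most $5^N$ points. With probability tending to one, $Y(w)\le C'L\|w\|$ for all $w$. Then $R=\max(1,C'/\eta)$ works. ∎

**Lemma 6.** *Take $J$ prescribed positions of one map, at mutual distances at least $s_0$. For any numbers $z_\mu$, any $\tau>0$ and any unit vector $w$,*

$$\mathbb P\big(|z_\mu+Z^w_{\ell\mu}|\le2\tau\text{ at these }J\text{ positions}\big)\le C_{J,s_0}\big(\tau^J+\|w\|_\infty\big).$$

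*Proof.* Suppose that a linear combination of the variables $\Phi_\theta(\mathbf r_\mu)$, taken at $J$ distinct points, is almost surely constant. Isolating pairs show that each of its coefficients is zero. The covariance matrix of these variables is thus positive definite. By continuity and compactness, its least eigenvalue is bounded below over all $s_0$-separated configurations. The corresponding Gaussian law has bounded density, and (T5) gives the claim. ∎

### C. Capacity: proof of Theorem 2

Since $k\alpha>f$, we can choose $\eta\in(0,1/3)$ so that

$$\Omega:=\eta+(1+\eta)f-(1-\eta)(1-3\eta)k\alpha<0.$$

By (T1), a map has at most $p^{C_0}$ pairs of label vectors, where $C_0$ depends only on $D$. Put $\tau=p^{-\eta}$, and define regular maps using an integer $J>(C_0+k)/\eta$.

**Splitting the row.** Suppose that a unit row $W$ stabilizes the target's labels $y_{\ell\mu}$ with stability at least $\kappa_0$. As in the study of random matrices [19], we separate its large and small coordinates.

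Let $T$ be the set of free inputs with $|W_j|>N^{-1/4}$. Then $|T|\le\sqrt N$, and there are $e^{o(N)}$ possible sets $T$. Let $x_{\ell\mu}$ list the activities of the scaffold, those of $T$, and the number $\phi(\mathbf r^{\ell\mu})$. Let $w$ be the restriction of $W$ to the remaining free inputs. For some vector $v$,

$$y_{\ell\mu}\big(v\cdot x_{\ell\mu}+Z^w_{\ell\mu}\big)\ge\kappa_0\quad\text{for all }\ell,\mu,\qquad\|w\|_\infty\le N^{-1/4}.\tag{S10}$$

On the event of Lemma 5, we show that (S10) implies one of two further events. We bound their probabilities for fixed $T$, conditioning on the fields of $T$ but not on the event of Lemma 5. The vectors $x_{\ell\mu}$ are then fixed. Put $V=fN+\sqrt N+2$.

**Case 1: $R\|w\|<\kappa_0$.** In at least $(1-2\eta)L$ regular maps, all the labels equal the signs of $v\cdot x_{\ell\mu}$. By (T1) there are at most $p^Ve^L$ such sign arrays. There are at most $2^L$ choices of maps. By (S9), this event has probability at most

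$$p^V(2e)^L\,(C\Delta_0^k)^{(1-2\eta)L}.\tag{S11}$$

**Case 2: $R\|w\|\ge\kappa_0$.** Rescale $(v,w)$ so that $\|w\|=1$. The left side of (S10) remains positive, and $\|w\|_\infty\le RN^{-1/4}/\kappa_0$. The set of unit vectors obeying this bound has a $(\tau/R)$-net, chosen within the set, with at most $(3R/\tau)^N$ points. Let $w_0$ be the net point nearest to $w$.

Apply Lemma 5 to $w$ and to $w-w_0$. In at least $(1-3\eta)L$ regular maps, we have $|Z^w_{\ell\mu}|\le R$ and $|Z^w_{\ell\mu}-Z^{w_0}_{\ell\mu}|\le\tau$ for all $\mu$.

Clip $v\cdot x_{\ell\mu}$ to $[-R,R]$. In these maps the left side of (S10) remains nonnegative. Then round the clipped value down to a multiple $z_{\ell\mu}$ of $\tau$. In each of these maps,

$$y_{\ell\mu}\big(z_{\ell\mu}+Z^{w_0}_{\ell\mu}\big)\ge-2\tau\qquad\text{for all }\mu.\tag{S12}$$

The array $z$ is determined by the outcomes of the tests $v\cdot x_{\ell\mu}\ge j\tau$, for integers $|j|\le R/\tau+1$. By (T1), at most $(Cp/\tau)^Ve^L$ arrays occur as $v$ varies.

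Now fix $w_0$, $z$ and one regular map. Given $Z^{w_0}$, call a field *compatible* if its labels satisfy (S12). If two compatible fields disagree at a position, then $|z_{\ell\mu}+Z^{w_0}_{\ell\mu}|\le2\tau$ there. If they are at distance at least $\Delta_0$, this happens at $J$ separated positions, which we can select as a function of the two label vectors.

By Lemma 6, the probability that two such fields exist is at most

$$p^{C_0}\,C_{J,s_0}\big(p^{-\eta J}+RN^{-1/4}/\kappa_0\big)\le p^{-k}.$$

The last inequality holds for $p$ above a threshold independent of $\kappa_0$, once $N$ is large enough.

If no two such fields exist, the compatible fields form a set of diameter at most $\Delta_0$. The target's field is independent of $Z^{w_0}$, so it falls in this set with probability at most $C\Delta_0^k$. Since $p^{-k}\le\Delta_0^k$, the total probability of (S12) is at most $C\Delta_0^k$.

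For fixed $w_0$ and $z$, these events are independent across maps. Summing over $w_0$, $z$ and the choice of maps bounds the probability of the second event by

$$(3R/\tau)^N\,(Cp/\tau)^V\,(2e)^L\,(C\Delta_0^k)^{(1-3\eta)L}.\tag{S13}$$

**Conclusion.** Sum (S11) and (S13) over $T$. Including the probability that Lemma 5 or the regularity assumption fails, we obtain

$$\mathbb P(\kappa\ge\kappa_0)\le o(1)+\exp\big\{N\,[\,\Omega\log p+C+o(1)\,]\big\}.$$

Here $C$ depends on neither $p$ nor $\kappa_0$. Since $\Omega<0$, the right side tends to zero for all sufficiently large $p$. ∎

### D. Stability: proof of Theorem 3

Choose $\eta$ so that $\beta<(1-\eta)^2k\alpha$, take $J=1$ in Lemma 4, and put $\kappa_0=p^{-\beta}$. Condition on the activities of all cells except the target. Replace the target's own activity by zero. We have $Lp$ fixed input vectors $x_{\ell\mu}\in\{0,1\}^N$, and we count the label arrays that unit vectors can realize with stability at least $\kappa_0$.

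Let

$$\mathcal K=\{w:\ \|w\|\le1,\ |w\cdot x_{\ell\mu}|<\kappa_0\text{ for all }\ell,\mu\}.$$

If $W$ realizes an array with stability at least $\kappa_0$, every vector in $W+\mathcal K$ gives the same labels. Different arrays therefore give disjoint translates of $\mathcal K$. They all lie in the ball of radius two, whose volume is at most $(8\pi e/N)^{N/2}$.

Consider the centered Gaussian measure with variance $\varsigma^2=\kappa_0^2/(2N\log4p)$ in each coordinate. It gives the unit ball measure at least $1/2$, and each slab in the definition of $\mathcal K$ measure at least $1-1/(2p)$. By (T6), it gives $\mathcal K$ measure at least $e^{-L}/2$. Its density is at most $(2\pi\varsigma^2)^{-N/2}$, so

$$\operatorname{vol}\mathcal K\ge\tfrac12e^{-L}(2\pi\varsigma^2)^{N/2}.$$

The number of realizable arrays is thus at most $2e^L\,(8e\log(4p)/\kappa_0^2)^{N/2}$. By (S9), each of them is the target's array with probability at most $(C\Delta_0^k)^{(1-\eta)L}$. Hence

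$$\mathbb P(\kappa\ge p^{-\beta})\le o(1)+\exp\Big\{N\Big[\big(\beta-(1-\eta)^2k\alpha\big)\log p+\tfrac12\log\log4p+C\Big]\Big\},$$

which tends to zero for large fixed $p$. ∎
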